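# Tight Time Bounds for Blackbox Fairness Verification with Interruptible Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based fairness verifiers such as VeriFair execute a population model and a classifier until a concentration inequality settles the specification. We ask how fast a blackbox verifier can be when it pays for execution steps and may pause, resume, or abandon executions. For every specification and instance, we give an explicit quantity $B$, determined by the joint law of running time and output. We prove that every verifier with error probability at most $1/10$ needs at least $B/1000$ expected steps. For a fixed error probability and a fixed number of means, a verifier tuned to the instance, but correct on all instances, attains $O(B)$. No single verifier does so everywhere: already for demographic parity, every verifier needs $\Omega(B\log B)$ steps on some instances with arbitrarily large $B$. With unit-cost samples, the corresponding overhead is only $\log\log B$. We give one verifier whose worst-case overhead is optimal in both regimes and at every run length in between.

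## 1 Introduction

A fairness property compares the rates at which a classifier favors different groups. Bastani, Zhang, and Solar-Lezama [2019] showed that such properties can be verified for very large models using blackbox access alone. Their algorithm, VeriFair, draws samples until an adaptive concentration inequality [Zhao et al. 2016] determines the answer, and it errs with probability at most $\Delta$. If demographic parity holds or fails by a small margin $g$, their inequality yields about
$$g^{-2}\big(\log\log(1/g)+\log(1/\Delta)\big)$$
samples. By a theorem of Farrell [1964], this count cannot be improved in general.

However, the resource that a verifier consumes is time. A population model is a probabilistic program, and it may contain rejection loops, recursion, or a recurrent decoder. Its running time is therefore random, and may be correlated with the classifier's decision. VeriFair completes every execution that it starts. Simply discarding slow executions would bias its estimates, but a verifier could finish only some of them and account for the rest.

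We determine how much such strategies can gain. For each instance we define a quantity $B$, and we show that no verifier is faster than $B$ by more than a constant factor, even if it was designed for that instance. We then determine the cost of not knowing the instance. For specifications with a fixed number of means, one verifier achieves expected time
$$O\Big(B\cdot\big(\log A+\log\log(3B)+\log(1/\Delta)\big)\Big),\tag{1}$$
where $A\in[1,B]$ is the mean length of an execution truncated at $B$ steps. Each of the three terms is necessary in the worst case. The last two are the terms in VeriFair's inequality. The first vanishes for unit-cost samples and can be as large as $\log B$. Thus, an iterated-logarithm guarantee relative to the optimal time is impossible.

Our contributions are:

- We prove a lower bound of $B/1000$ expected steps for every specification, every instance, and every blackbox verifier with $\Delta\le1/10$ (Section 5.1).
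- We give a verifier that achieves Eq. 1, and tuned verifiers that achieve $O(B\log(1/\Delta))$, with constants depending only on the number of means (Section 4).
- We prove that Eq. 1 is tight in the worst case for demographic parity. The $\log B$ overhead occurs even when fairness holds by a constant margin and the running-time distributions are known (Section 5.2).
- We evaluate $B$ when outputs are independent of running times and their means lie in $[1/4,3/4]$. For a random-walk loop and fixed $\Delta$, the optimal time is $\Theta(g^{-2}\log^2(1/g))$. Any single timeout costs $\Omega(g^{-3})$, and VeriFair costs $\Omega(g^{-4})$ (Section 6).

## 2 Motivating Example

Consider demographic parity in the form of the 80% rule,
$$Y_{\rm parity}\equiv(\mu_{\min}\ge0.8\,\mu_{\rm maj}),$$
where $\mu_{\min}$ and $\mu_{\rm maj}$ are the acceptance rates of minority and majority applicants. Suppose that simulating and classifying a majority applicant takes one step, and that $\mu_{\rm maj}=1/2$. A minority applicant is handled by the following program:

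```
def minority_run():
    if bernoulli(3/4):
        return screen(short_form())      # 1 step in total
    else:
        return review(long_history())    # D steps in total
```

Suppose that $\mu_{\min}=0.4+g$ for a small $g>0$, so the classifier is fair. VeriFair then spends $\Omega(D/g^2)$ steps. For fixed $\Delta$, the optimal time depends on what the slow runs return:

| Slow runs return | Optimal expected time |
|---|---|
| always 0 | $\Theta(1/g^2)$ |
| always 1 | $\Theta(1/g^2+D/g)$ |
| a fair coin | $\Theta(D/g^2)$ |

In the first row, the fast runs already prove fairness, so slow runs can be dropped after one step. In the second, the verifier measures the frequency of slow runs cheaply. It then finishes about $1/g$ of them to confirm that they rarely return 0. Only in the third row is finishing most runs worthwhile.

The three instances have the same means and the same running-time distribution. A tight bound must therefore depend on the joint law of time and output.

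## 3 Problem Formulation

### 3.1 Verification Algorithm Inputs

***Programs.*** A *run* samples a member of a subpopulation and classifies it. It takes $T\in\{1,2,\dots\}$ steps and outputs $Z\in\{0,1\}$. We identify a *program* with the law $P$ of $(T,Z)$, and write $\mu(P)=\mathbb E Z$. We assume no moment bound on $T$. The *complement* $\bar P$ is the law of $(T,1-Z)$.

***Specifications.*** A specification is a nonconstant function $Y:[0,1]^k\to\{\mathsf{true},\mathsf{false}\}$. This covers VeriFair's language, under any convention for division by zero. Demographic parity, equal opportunity, and path-specific causal fairness have $k=2$. An *instance* is a tuple $(P_1,\dots,P_k)$, and its answer is $Y(\mu)$, where $\mu=(\mu(P_1),\dots,\mu(P_k))$.

***Verifiers.*** In each step, a possibly randomized verifier executes either the first step of a new run of some program or the next step of a paused run. It learns only whether the run halted and, if so, its output. Runs are independent. The verifier's *time* is the number of steps it executes before answering, and is infinite if it never answers. Its own computation is not charged.

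**Definition 3.1.** A verifier for $Y$ is *$\Delta$-correct* if, on every instance, it returns a wrong answer with probability at most $\Delta$.

VeriFair is $\Delta$-correct. Throughout, $0<\Delta\le1/10$ and logarithms are natural. Constants in Sections 4 and 5 depend at most on $k$.

### 3.2 The Complexity of an Instance

Fix a program $P$. For integers $s\ge1$ and $t\ge0$, let
$$S(s)=\Pr[T\ge s],\qquad m(t)=\mathbb E\min(T,t)=\sum_{s\le t}S(s),$$
$$Z_t=Z\cdot\mathbb I[T\le t],\qquad a(t)=\mathbb EZ_t,\qquad r_t(s)=\min_{b\in\{0,1\}}\Pr[T\ge s,\ Z_t=b].$$
A run with timeout $t$ costs $m(t)$ on average and reveals $Z_t$, whose mean $a(t)$ is at most $\mu(P)$. The quantity $r_t(s)$ is the error probability of the best guess of $Z_t$ made before step $s$. It is nonincreasing in $s$ and vanishes for $s>t$.

With $c_s=\sqrt{m(s)}-\sqrt{m(s-1)}$, define
$$G(t)=\sum_{s=1}^tc_s\sqrt{r_t(s)}=\sum_{s=1}^t\sqrt{m(s)}\Big(\sqrt{r_t(s)}-\sqrt{r_t(s+1)}\Big).\tag{2}$$
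Both sums equal the area of the union of the rectangles $[0,\sqrt{m(s)}]\times[0,\sqrt{r_t(s)}]$ for $s\le t$. For a budget $N>0$, let
$$w(t,N)=\frac{G(t)}{\sqrt N}+\frac{m(t)}N,\qquad \mathrm{lo}_P(N)=\sup_{t\ge0}\big(a(t)-w(t,N)\big),\qquad \mathrm{hi}_P(N)=1-\mathrm{lo}_{\bar P}(N).$$

**Definition 3.2.** Let $\mathrm{Box}(N)=\prod_i[\mathrm{lo}_{P_i}(N),\mathrm{hi}_{P_i}(N)]$. The *complexity* of an instance is
$$B=\inf\{N>0: Y\text{ is constant on }\mathrm{Box}(N)\}.$$
We also write $A=\max_i\mathbb E\min(T_i,B)$, where $T_i$ is the running time of $P_i$.

Each box is a neighborhood of $\mu$ in $[0,1]^k$. The boxes equal $[0,1]^k$ for $N\le1$ and decrease to $\{\mu\}$. Hence $B\ge1$, and $B$ is finite exactly when $Y$ is constant near $\mu$.

## 4 Verification Algorithm

Our verifier repeatedly doubles a budget $M$ and computes a confidence box comparable to $\mathrm{Box}(M)$. It suffices to describe lower confidence bounds, since upper bounds come from the complement program.

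### 4.1 Concentration for Interrupted Runs

The procedure $\mathrm{Bound}(P,M,\alpha)$ takes powers of two $1\le\alpha\le M$. The parameter $\alpha$ is a guess of the cost $m(t)$ at the best timeout $t$. Let $n=M/\alpha$.

1. **Horizon.** Advance $n$ runs in lockstep. Let $t$ be the largest integer in $[1,M]$ for which running all of them with timeout $t$ costs at most $100M$ steps.

2. **Pilot.** Execute $n$ fresh runs with timeout $t$. For $s\le t$, let $\hat p_b(s)$ be $1/n$ plus the fraction of these runs with $T\ge s$ and $Z_t=b$. Let $b(s)$ minimize $\hat p_b(s)$, and set
$$\hat r(s)=\hat p_{b(s)}(s),\qquad\hat m(s)=\sum_{j\le s}\big(\hat p_0(j)+\hat p_1(j)\big),\qquad\hat r(t+1)=0.$$
Define $\hat G$ by Eq. 2, with $\hat m,\hat r$ in place of $m,r_t$.

3. **Estimate.** Let $n_s=\big\lceil(M/\hat G)\sqrt{\hat r(s)/\hat m(s)}\,\big\rceil$, which is nonincreasing in $s$. Execute $n_1$ fresh runs, giving run $i$ the timeout $\max\{s\le t:n_s\ge i\}$. For $0\le s<t$, the *forecast* $F_s$ of a run is $Z$ if $T\le s$ and $1-b(s+1)$ otherwise. Let $F_t=Z_t$. The forecast $F_0$ is the same for all runs. Compute
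$$\hat a=F_0+\sum_{s=1}^t\frac1{n_s}\sum_{i=1}^{n_s}\big(F^{(i)}_s-F^{(i)}_{s-1}\big).$$

4. **Output.** Return $\hat a-300\,\hat G/\sqrt M$, clipped to $[0,1]$.

If the procedure would exceed $10^5M$ steps, it stops and returns 0.

**Lemma 4.1.** There is an absolute constant $C_0\ge1$ such that, for every program $P$:

(i) For all $M$ and $\alpha$, $\Pr[\mathrm{Bound}(P,M,\alpha)>\mu(P)]\le0.1$.

(ii) If $M\ge C_0N$, then some power of two $\alpha\le\min(M,2m(M))$ satisfies $\Pr[\mathrm{Bound}(P,M,\alpha)\ge\mathrm{lo}_P(N)]\ge0.9$.

The proof is in Appendix A.1.

### 4.2 Choosing $\alpha$

Testing every $\alpha$ at high confidence would multiply the terms of Eq. 1 instead of adding them. The procedure $\mathrm{Select}(P,M)$ therefore picks one value at constant confidence. Let $\eta=1/(100k)$.

***Candidates.*** Execute runs with timeout $M$, one after another, until their total cost is at least $M$. Let $v$ be the number of runs. The candidates are the powers of two $\alpha\le\min(M,4M/(\eta v))$. Repeat candidates so that their number is a power of two.

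***Tournament.*** Let $\varepsilon_i=2^{-i/3}/40$, $q_0=0.9$, and $q_i=q_{i-1}-2\varepsilon_i$, so that every $q_i>0.7$. In round $i\ge1$, call Bound $\lceil\varepsilon_i^{-2}(i+\log(1/\eta))\rceil$ times for each surviving candidate. A candidate's score is the largest $x$ such that at least a fraction $q_{i-1}-\varepsilon_i$ of its outputs are at least $x$. Pair the survivors in a fixed order and keep a highest scorer from each pair. Return the last survivor.

### 4.3 The Full Algorithm

**Algorithm 1.** For $j=1,2,\dots$, let $M=2^j$ and $\delta_j=\Delta/(10kj^2)$, and do the following.

1. For each $P\in\{P_1,\bar P_1,\dots,P_k,\bar P_k\}$, let $\alpha=\mathrm{Select}(P,M)$. Let $\ell(P)$ be the median of $2\lceil7\log(1/\delta_j)\rceil+1$ fresh calls to $\mathrm{Bound}(P,M,\alpha)$.
2. If the box $\prod_i[\ell(P_i),1-\ell(\bar P_i)]$ is nonempty and $Y$ is constant on it, return that value.

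**Theorem 4.2.** Algorithm 1 is $\Delta$-correct, and its expected time on every instance with $B<\infty$ is bounded by Eq. 1. Moreover, for each such instance there is a $\Delta$-correct verifier whose expected time on that instance is $O(B\log(1/\Delta))$.

The proof is in Appendix A.2.

## 5 Lower Bounds

### 5.1 A Lower Bound for Every Instance

We show that every point of $\mathrm{Box}(N)$ is the mean vector of an instance that takes $\Omega(N)$ steps to distinguish from the true one. A single alternative must defeat every schedule, so it has to be close to the true program at all timeouts at once.

Write $P^{[s]}$ for the law of what a run with timeout $s$ reveals: the pair $(T,Z)$ if $T\le s$, and a timeout symbol otherwise.

**Lemma 5.1.** Let $P$ be a program, $N>0$, and $x\in[\mathrm{lo}_P(N),\mathrm{hi}_P(N)]$. There are programs $P'$ and $Q$ with $\mu(Q)=x$, and a triple $(T,Z,Z')$ with $(T,Z)\sim P$ and $(T,Z')\sim P'$, such that for every $s\ge1$,
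$$\Pr[T\le s,\ Z\ne Z']\le\frac{72\,m(s)}N,\qquad \mathrm{KL}\big(P'^{[s]}\,\|\,Q^{[s]}\big)\le\frac{18\,m(s)}N.$$

The passage from $P$ to $P'$ changes outputs that the verifier cannot afford to see. The passage from $P'$ to $Q$ adds a small bias at every time scale. Appendix A.3 gives the construction.

**Theorem 5.2.** For every specification, every $\Delta$-correct verifier has expected time at least $B/1000$ on every instance.

The proof is in Appendix A.4. By Theorems 4.2 and 5.2, for fixed $k$ and $\Delta$, the best expected time achievable on an instance is $\Theta(B)$.

### 5.2 The Price of Adaptivity

A tuned verifier is told which timeout to use. A general verifier has to search for it, and the next theorem shows that this search cannot be avoided.

**Theorem 5.3.** There is an absolute constant $c>0$ such that every $\Delta$-correct verifier for $Y_{\rm parity}$ has the following properties.

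(a) For infinitely many $N$ and every $L\in[1,N]$, there is an instance with $B\le2^{16}N$ and all runs of length at most $L$ on which the expected time is at least
$$cN\big(\log L+\log\log N+\log(1/\Delta)\big).$$

(b) For every $N=4^h$ with $h\ge1$, there is an instance with $N\le B\le2^{16}N$, $\mu_{\min}\ge3/4$, and $\mu_{\rm maj}=1/2$ on which the expected time is at least $cN\log N$. Its running-time distributions depend only on $N$. This bound holds even if the verifier is required to be correct only on instances with those distributions.

The proof is in Appendix A.5. Since $A\le L$ in part (a), the lower bound matches Eq. 1 on that class of instances.

## 6 Evaluation

We evaluate $B$ analytically on two families. In both, $g=|\mu_{\min}-0.8\mu_{\rm maj}|$ is small and $\Delta$ is fixed.

***The motivating example.*** The majority interval has width $\Theta(1/\sqrt N)$, so $B=\Omega(g^{-2})$. In the first row of the table, $t=1$ attains this bound. In the other rows, $a(t)<0.4$ for $t<D$, so only $t\ge D$ is useful, and then $m(t)=\Theta(D)$. In the second row, $r_t(s)=0$ for $s\ge2$, so $G(t)=\Theta(1)$. In the third, $r_t(s)=\Theta(1)$ for $s\le D$, so $G(t)=\Theta(\sqrt D)$. Solving $w(t,N)=\Theta(g)$ gives the table.

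***Independent outputs.*** For a given running-time law, independent outputs are the worst case up to a constant factor in the interval width.

**Proposition 6.1.** Let $N\ge1$ be an integer and $\epsilon(N)=\mathbb E\min\big(1,\sqrt{T/N}\big)$. Both $\mu(P)-\mathrm{lo}_P(N)$ and $\mathrm{hi}_P(N)-\mu(P)$ are at most $4\epsilon(N)$. If $Z$ is independent of $T$ and $\mu(P)\in[1/4,3/4]$, both are at least $\epsilon(N)/4$.

The proof is in Appendix A.6. Suppose that both programs in $Y_{\rm parity}$ satisfy these hypotheses and share one running-time law. If $\mathbb E\sqrt T<\infty$, then as $g\to0$,
$$B=\Theta\big((\mathbb E\sqrt T)^2/g^2\big).$$
The effective cost of a sample is thus $(\mathbb E\sqrt T)^2$, whereas VeriFair pays $\mathbb ET$.

***A random-walk loop.*** Now let the common law satisfy $\Pr[T>t]=\Theta(t^{-1/2})$, as for a loop that waits for a symmetric random walk to hit zero. Then $\epsilon(N)=\Theta(\log N/\sqrt N)$ and $B=\Theta(g^{-2}\log^2(1/g))$. Algorithm 1 takes $O(g^{-2}\log^3(1/g))$ expected steps.

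Simpler strategies are polynomially slower. Moving $\mu_{\min}$ by $2g$ across the threshold changes each run by $O(g^2)$ in KL divergence. By Pinsker's inequality, there is $n=\Omega(g^{-2})$ such that a $\Delta$-correct verifier answers using at most $n$ runs with probability at most $0.3$.

- Suppose that the verifier finishes every run, as VeriFair does. The longest of $n$ runs has length $\Omega(n^2)$ with probability $0.9$. So the time is $\Omega(g^{-4})$ with probability at least $0.6$.
- Suppose that it executes every run up to one common timeout $t$. If $\Pr[T>t]>4g$, then changing unseen outputs reverses the answer, so the verifier answers with probability at most $2\Delta$. Otherwise $m(t)=\Omega(1/g)$, and Wald's identity gives expected time $\Omega(g^{-3})$.

## 7 Discussion

***Scope of the lower bounds.*** Our model extends VeriFair's sampling interface by allowing interruption. It does not cover verifiers that read source code, inspect or copy program states, or use a run of one program as evidence about another.

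***Uncharged computation.*** Algorithm 1 must decide whether $Y$ is constant on a box. For the three fairness properties named in Section 3.1, this takes two corner evaluations. For general formulas, it is a decision problem over the reals and may be expensive.

***Limitations.*** Our constants are large, and we have not implemented the algorithm. We have not optimized the dependence on $k$. The dependence on $\Delta$ is tight in the worst case, but on an individual instance our bounds leave a gap between $B$ and $B\log(1/\Delta)$.

## 8 Related Work

***Statistical verification.*** Later sampling-based verifiers and auditors measure cost in completed queries [Baluta et al. 2021; Pitsiorlas et al. 2026]. Statistical model checkers for unbounded properties do cut paths short, either at random [Younes et al. 2010] or by monitoring the states visited [Daca et al. 2016]. We know of no earlier matching time bounds for arbitrary joint laws of running time and output.

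***Restart strategies.*** The closest lower bound is due to Luby, Sinclair, and Zuckerman [1993]; see also Ashur and Har-Peled [2025]. Their task is to obtain one successful run. A single timeout is optimal when the distribution is known, and not knowing it costs a logarithmic factor. The averaging over scales in Theorem 5.3 follows their idea. For verification, a single timeout can be polynomially suboptimal (Section 6), so their characterization and universal schedule do not give Theorems 4.2 and 5.2.

***Multilevel Monte Carlo.*** The telescoping estimator and square-root allocation in Section 4.1 come from multilevel and randomized-truncation methods [Giles 2008; Rhee and Glynn 2015]. Poiani et al. [2023] use nested sample sizes for truncated trajectories in reinforcement learning. These works optimize an allocation within a family of estimators. Theorem 5.2 applies to all adaptive procedures, and Algorithm 1 needs no assumption on how bias or variance decays.

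***Sequential testing.*** Instance-wise change-of-measure bounds go back to Chernoff [1959], and are attained as $\Delta\to0$ in bandit identification [Garivier and Kaufmann 2016]. Our characterization holds at fixed $\Delta$. The $\log\log N$ term in Theorem 5.3 is Farrell's [1964], and our proof of it follows the style of Chen and Li [2015]. The $\log(1/\Delta)$ term is classical. The tournament adapts ideas of Feige et al. [1994] and Even-Dar et al. [2002].

## 9 Conclusion

For a fixed error probability and a fixed number of means, we have determined the optimal blackbox verification time of every instance up to a constant factor. Interrupting runs can make verification polynomially faster than VeriFair. A single verifier can always come within $O(\log(2B))$ of the optimum, and this factor cannot be improved, even for demographic parity.

## A Proofs of Theoretical Results

The letter $C$ denotes absolute constants whose values may change between occurrences.

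### A.1 Proof of Lemma 4.1

We analyze the procedure without its step limit, and account for the limit separately.

***Pilot.*** Condition on $t$, and let $p_b(s)=\Pr[T\ge s,Z_t=b]$. Call the pilot *good* if, for all $b$ and all $s\le t$,
$$p_b(s)/400\le\hat p_b(s)\le100\,p_b(s)+1/n.\tag{3}$$
Fix $b$. The events $\{T\ge s,Z_t=b\}$ decrease in $s$. Hence, while $p_b(s)>0$, the ratio of their empirical frequency to $p_b(s)$ is a nonnegative martingale in $s$. It has mean 1 and variance at most $1/(np_b(s))$.

By Doob's inequality, the ratio ever exceeds 100 with probability at most $0.01$. By Kolmogorov's inequality for martingales, it falls below $1/2$ at some $s$ with $p_b(s)\ge400/n$ with probability at most $0.01$. For the other $s$, the left inequality in Eq. 3 is automatic. So the pilot is good with probability at least $0.96$.

***Variance.*** Condition on a good pilot. Let $R_s=Z_t-F_{s-1}$. Then $R_{t+1}=0$, and $\mathbb ER_s^2=p_{b(s)}(s)\le400\,\hat r(s)$ for $s\le t$. Writing $\mathrm{av}_s$ for the average over the first $n_s$ runs, we have
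$$\hat a=F_0+\mathrm{av}_1R_1+\sum_{s=2}^t(\mathrm{av}_s-\mathrm{av}_{s-1})R_s.$$
Thus $\mathbb E\hat a=a(t)$. For functions $U,V$ of a run,
$$\mathrm{Cov}(\mathrm{av}_sU,\mathrm{av}_{s'}V)=\mathrm{Cov}(U,V)/\max(n_s,n_{s'}),$$
so the summands are uncorrelated. With $1/n_0=0$, this gives
$$\mathrm{Var}\,\hat a\le400\sum_{s=1}^t\hat r(s)\Big(\frac1{n_s}-\frac1{n_{s-1}}\Big)=400\sum_{s=1}^t\frac{\hat r(s)-\hat r(s+1)}{n_s}\le\frac{800\,\hat G^2}M.$$
The last step uses the definition of $n_s$, the inequality $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ for $x\ge y\ge0$, and the second sum in Eq. 2. By Chebyshev's inequality, with probability at least $0.99$,
$$|\hat a-a(t)|\le300\,\hat G/\sqrt M.\tag{4}$$
Since $a(t)\le\mu(P)$ and an aborted call returns 0, part (i) follows.

***Horizon.*** Part (ii) is trivial with $\alpha=1$ if $\mathrm{lo}_P(N)=0$. Otherwise, choose $t^*\ge1$ that attains the supremum defining $\mathrm{lo}_P(N)$ to within $1/(2N)$. As $w(t^*,N)\ge1/N$,
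$$a(t^*)-w(t^*,N)/2\ge\mathrm{lo}_P(N).\tag{5}$$
Let $t_0=\min(t^*,M)$, and let $\alpha$ be the power of two with $m(t_0)\le\alpha<2m(t_0)$. Then $\alpha\le\min(M,2m(M))$.

Call the horizon *good* if $t\ge t_0$ and $m(t)\le400\alpha$. The first condition fails with probability at most $0.01$ by Markov's inequality, since $n\,m(t_0)\le M$. For the second, let $t_1\le M$ be least with $m(t_1)>400\alpha$, if it exists. The cost of $n$ runs with timeout $t_1$ has mean $\sigma>400M$ and variance at most $M\sigma$. By Chebyshev's inequality, it is at most $100M$ with probability less than $0.01$. So the horizon is good with probability at least $0.98$.

***Cost.*** Step 1 costs at most $100M$. Given a good horizon, step 2 has expected cost $n\,m(t)\le400M$. Given a good pilot, $S(s)\le400(\hat m(s)-\hat m(s-1))$. Hence step 3 has expected cost
$$\sum_{s\le t}n_sS(s)\le m(t)+\frac{400M}{\hat G}\sum_{s\le t}\frac{\hat m(s)-\hat m(s-1)}{\sqrt{\hat m(s)}}\sqrt{\hat r(s)}\le801M.$$
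So the probability that the horizon and pilot are good but the step limit is exceeded is at most $1301/10^5<0.02$. With probability at least $0.9$, therefore, both are good, Eq. 4 holds, and the call does not abort. Assume this event.

***Accuracy.*** We compare the rectangles defining $\hat G$ and $G(t)$.

- If $r_t(s)\ge1/n$, then $s/n\le sS(s)\le m(s)$. Eq. 3 gives $\hat r(s)\le101\,r_t(s)$ and $\hat m(s)\le102\,m(s)$.
- Otherwise, $\hat r(s)\le101/n$ and $\hat m(s)\le100\,m(t)+2M/n\le C\alpha$.

Comparing areas gives $\hat G\le102\,G(t)+C\alpha/\sqrt M$.

Let $d=|a(t)-a(t^*)|=\Pr[Z_t\ne Z_{t^*}]$. Then $r_t(s)\le r_{t^*}(s)+d$, so $G(t)\le G(t^*)+\sqrt{d\,m(t)}$. By Eq. 4, the output is at least
$$a(t)-C\Big(\frac{G(t^*)}{\sqrt M}+\sqrt{\frac{d\alpha}M}+\frac\alpha M\Big)\ge a(t)-d-C\,w(t^*,M),$$
where we used the AM–GM inequality and $\alpha<2m(t^*)$.

If $t\ge t^*$, then $a(t)-d=a(t^*)$. Otherwise $t=M$, so $a(t)-d=a(t^*)-2d$ with $d\le\Pr[T>M]\le m(t^*)/M$. In both cases the output is at least $a(t^*)-Cw(t^*,M)$. Finally, $w(t^*,M)\le w(t^*,N)/\sqrt{C_0}$. For large $C_0$, Eq. 5 gives part (ii). ∎

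### A.2 Proof of Theorem 4.2

***Correctness.*** By Lemma 4.1(i) and Hoeffding's inequality, a median in stage $j$ exceeds $\mu(P)$ with probability at most $\delta_j$, whichever $\alpha$ was selected. Since $2k\sum_j\delta_j<\Delta$, every computed box contains $\mu$ with probability at least $1-\Delta$. In that case any returned answer is correct.

***Candidates.*** The first phase of Select costs at most $2M$, so Wald's identity gives $\mathbb Ev\le2M/m(M)$. By Markov's inequality, with probability at least $1-\eta$ the candidates include every power of two up to $\min(M,2m(M))$.

Also, $\Pr[v\le y]\le y\,m(M)/M$, by Markov's inequality for the cost of $\lfloor y\rfloor$ runs. Therefore $\mathbb E\log(M/v)\le\log m(M)+1$, and the number $J$ of candidates satisfies $\mathbb EJ=O(1+\log m(M))$.

***Tournament.*** The tournament makes $O(J\sum_i i\,2^{-i/3})=O(J)$ calls. Suppose that $M\ge2C_0B$, and let
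$$x=\mathrm{lo}_P(2B),\qquad q(\alpha)=\Pr[\mathrm{Bound}(P,M,\alpha)\ge x].$$
By Lemma 4.1(ii), some candidate has $q\ge q_0$, except with probability $\eta$.

Suppose that a candidate with $q\ge q_{i-1}$ enters round $i$. By Hoeffding's inequality, its score is below $x$ with probability at most $\eta^2e^{-2i}$. If its opponent has $q<q_i$, the same bound applies to the probability that the opponent scores at least $x$. Outside these events, the winner of the pair has $q\ge q_i$. Summing over rounds, the selected $\alpha$ has $q(\alpha)\ge0.7$ except with total probability $2\eta$. Its median is then at least $x$ except with probability $\delta_j$.

***Time.*** When $2^j\ge2C_0B$, stage $j$ therefore produces a nonempty box inside $\mathrm{Box}(2B)$, and halts, except with probability $2k(2\eta+2\delta_j)<1/4$. Let $j_0$ be the first such stage. Stage $j_0+i$ is reached with probability at most $4^{-i}$.

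Every program has $m(2^j)\le A\max(1,2^j/B)$. So the expected cost of stage $j$, once reached, is
$$O\Big(2^j\big(\log A+\max(0,j-j_0)+\log j+\log(1/\Delta)\big)\Big).$$
Since $2^{j_0}=O(B)$, summing over $j$ gives Eq. 1.

***Tuned verifier.*** For a given instance, start at stage $j_0$ and use $\delta_{j-j_0+1}$ in place of $\delta_j$. Replace Select by the values of $\alpha$ that Lemma 4.1(ii) supplies for this instance with $N=2B$. The correctness argument still applies to all instances. On the given instance, the expected time is
$$O\Big(\sum_{i\ge0}4^{-i}\,2^{j_0+i}\log\frac{i+1}\Delta\Big)=O\big(B\log(1/\Delta)\big).\qquad∎$$

### A.3 Proof of Lemma 5.1

By passing to the complement, we may assume that $x\le\mu(P)$. It suffices to construct $P'$ and $Q$ with $\mu(Q)\le\mathrm{lo}_P(N)$. Indeed, we can then replace them by $(1-\theta)P+\theta P'$ and $(1-\theta)P+\theta Q$, choosing $\theta$ so that the latter has mean $x$. Both bounds are preserved, the second by joint convexity of KL divergence.

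Let $n=N/36$ and $\psi(t)=a(t)-m(t)/n$. Since $\psi(0)=0$, we can choose $t\ge0$ with $\psi(t)\ge\max(0,\sup\psi-1/n)$. For all $s\ge1$,
$$a(s)-\psi(t)\le\frac{m(s)+1}n\le\frac{72\,m(s)}N.\tag{6}$$
Put $u=m(t)/n$ and $\gamma=G(t)/\sqrt n$. Then $(\gamma+u)/6\ge w(t,N)$, so it is enough to achieve
$$\mu(Q)\le a(t)-(\gamma+u)/6.\tag{7}$$

***Case 1: $\gamma\le2u$.*** Order the event $\{Z=1\}$ by increasing $T$, splitting an atom at random if necessary. Set $Z'=1$ on its initial part of probability $\psi(t)$, and $Z'=0$ elsewhere. Then
$$\Pr[T\le s,\ Z\ne Z']=\max(0,a(s)-\psi(t)),$$
which Eq. 6 bounds as required. Take $Q=P'$. Its mean is $a(t)-u$, and $u\ge(\gamma+u)/3$, so Eq. 7 holds.

***Case 2: $\gamma>2u$.*** Here $t\ge1$ and $u>0$. Let $Z'=Z_t$. Then $\Pr[T\le s,Z\ne Z']=\max(0,a(s)-a(t))$, which is again bounded by Eq. 6 because $a(t)\ge\psi(t)$.

All expectations below are under $P'$. Let $W=\{s\le t:r_t(s)\ge u\}$. For $s\in W$, define
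$$\varphi_s=\frac{\mathbb I[T\ge s,Z'=0]}{\Pr[T\ge s,Z'=0]}-\frac{\mathbb I[T\ge s,Z'=1]}{\Pr[T\ge s,Z'=1]}.$$
These functions satisfy
$$\mathbb E\varphi_s=0,\qquad\mathbb E[Z'\varphi_s]=-1,\qquad|\varphi_s|\le\frac1{r_t(s)},\qquad\mathbb E\varphi_s^2\le\frac2{r_t(s)}.$$
Let
$$f=\frac1{2\sqrt n}\sum_{s\in W}c_s\sqrt{r_t(s)}\,\varphi_s.$$
Then $\mathbb Ef=0$ and $|f|\le\sqrt{m(t)}/(2\sqrt{nu})=1/2$. So $1+f$ is the density of a program $Q$ with respect to $P'$.

The indices outside $W$ contribute at most $\sqrt{m(t)\,u/n}=u$ to $\gamma$. Hence
$$\mu(Q)=a(t)-\frac1{2\sqrt n}\sum_{s\in W}c_s\sqrt{r_t(s)}\le a(t)-\frac{\gamma-u}2.$$
Since $\gamma>2u$, this implies Eq. 7.

It remains to bound the divergence. The density of $Q^{[s]}$ with respect to $P'^{[s]}$ is $1+f_s$, where $f_s$ is the conditional expectation of $f$ given the observation at timeout $s$. For $j>s$, the function $\varphi_j$ vanishes on $\{T\le s\}$ and has mean zero, so its conditional expectation is zero. Conditional expectation contracts the $L^2$ norm, so
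$$\|f_s\|_2\le\frac1{2\sqrt n}\sum_{j\le s}\sqrt2\,c_j=\sqrt{\frac{m(s)}{2n}}.$$
Using $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$, we conclude that
$$\mathrm{KL}(P'^{[s]}\|Q^{[s]})\le\mathbb Ef_s^2\le18\,m(s)/N.\qquad∎$$

### A.4 Proof of Theorem 5.2

We first transfer bounds for fixed timeouts to arbitrary adaptive schedules.

**Lemma A.1.** Run a verifier for a bounded number of steps on an instance containing a program $P$. Let $\nu(s)$ be the expected number of runs of $P$ whose $s$th step is executed. Let $\rho(s)=\nu(s)/S(s)$, with $0/0=0$. Then $\rho$ is nonincreasing. Moreover, if numbers $e(s)\ge0$ satisfy $\sum_{j\le s}S(j)e(j)\le\lambda m(s)$ for all $s$, then
$$\sum_s\nu(s)e(s)\le\lambda\sum_s\nu(s).$$

*Proof.* Given the verifier's past, a run survives its $s$th step with probability $S(s+1)/S(s)$. Only survivors can be continued, so $\nu(s+1)\le\nu(s)S(s+1)/S(s)$. Thus $\rho$ is nonincreasing, and it is eventually zero. Summation by parts gives
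$$\sum_s\nu(s)e(s)=\sum_s\big(\rho(s)-\rho(s+1)\big)\sum_{j\le s}S(j)e(j)\le\lambda\sum_s\big(\rho(s)-\rho(s+1)\big)m(s)=\lambda\sum_s\nu(s).\qquad∎$$

Let $N<B$. Choose $x\in\mathrm{Box}(N)$ with $Y(x)\ne Y(\mu)$, and apply Lemma 5.1 in each coordinate to obtain instances $(P'_i)$ and $(Q_i)$.

Suppose that the expected time on $(P_i)$ is less than $N/1000$, and stop the verifier after $H=\lfloor N/250\rfloor$ steps. By Markov's inequality, the stopped verifier returns $Y(\mu)$ on $(P_i)$ with probability at least $3/4-\Delta\ge0.65$. On $(Q_i)$, it does so with probability at most $0.1$. The two transcript laws are therefore at total variation distance at least $0.55$. We now bound this distance from above.

***From $P$ to $P'$.*** Couple all runs as in Lemma 5.1. The two executions agree until a run with $Z\ne Z'$ halts. Apply Lemma A.1 to each program with $e(s)=\Pr[T=s,Z\ne Z'\mid T\ge s]$. The expected number of such halts is at most $72H/N\le0.288$.

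***From $P'$ to $Q$.*** A step has three outcomes: halt with 0, halt with 1, or continue. Let $e(s)$ be the KL divergence between the laws of the outcome of step $s$ under $P'$ and $Q$, given $T\ge s$. The program $P'$ has the same $S$ and $m$ as $P$, and the chain rule gives
$$\sum_{j\le s}S(j)e(j)=\mathrm{KL}(P'^{[s]}\|Q^{[s]})\le18\,m(s)/N.$$
By the chain rule again, the divergence between the transcripts is the sum of $\sum_s\nu(s)e(s)$ over the programs, with $\nu$ computed under $(P'_i)$. By Lemma A.1, this is at most $18H/N$. Pinsker's inequality bounds the total variation distance by $3\sqrt{H/N}<0.19$.

The total distance is less than $0.48$, a contradiction. Letting $N$ increase to $B$ proves the theorem. ∎

### A.5 Proof of Theorem 5.3

***Construction.*** Let $N$ be an integer. We use an index set $I$ of positive integers and a length $D$, with $2^i\le N$ and $2^i<D$ for $i\in I$. The minority program takes one step with probability $1/2$. For each $i\in I$, it takes $2^i$ steps with probability $p_i=2^i/(16N)$. Otherwise it takes $D$ steps. Since $\sum_ip_i\le1/8$, we have $S(s)\ge3/8$ for $s\le D$. The majority program always takes one step.

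We define a null instance and an instance for each $i\in I$, in two versions.

- **Short runs.** For $4\le L\le N$, let $D$ be the largest power of two not exceeding $L$, and let $I=\{1,\dots,\log_2D-1\}$. Set $\mu_{\rm maj}=1/(16N)$. In the null instance, the minority output is always 0. In instance $i$, it is 1 exactly when $T=2^i$.

- **Constant margin.** For $N=4^h$, let $D=N^2$ and $I=\{h,\dots,2h\}$. Set $\mu_{\rm maj}=1/2$. In the null instance, the minority output is 1 only on a part of $\{T=1\}$ of probability $0.4-1/(32\sqrt N)$. In instance $i$, it is also 1 when $T\in\{2^i,D\}$, so $\mu_{\min}\ge3/4$.

In both versions, the null instance is unfair and each instance $i$ is fair.

***Complexity of instance $i$.*** Let $t=2^i$ and $N'=2^{16}N$, and note that $m(t)\le t$.

In the first version, $r_t(s)\le p_i$ for all $s$. So $G(t)\le t/(4\sqrt N)$ and $w(t,N')\le t/(200N)$. As $t\ge2$, the minority lower endpoint is at least $0.11/N$. The majority upper endpoint is at most
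$$\mu_{\rm maj}+\sqrt{\mu_{\rm maj}/N'}+1/N'<0.07/N.$$
Hence $B\le N'$.

In the second version, $1/\sqrt N\le t/N$, so $a(t)\ge0.4+t/(32N)$. Also $r_t(s)\le p_i$ for $s\ge2$, so $G(t)\le1+t/(4\sqrt N)$, and again $w(t,N')\le t/(200N)$. The majority upper endpoint is at most $1/2+t/(200N)$. Hence $B\le N'$.

In the second version we also have $B\ge N$. For $s<2^i$, we have $a(s)<0.4$. For $2^i\le s<D$, we have $a(s)<0.4+p_i$ and $m(s)/N\ge p_i$. For $s\ge D$, we have $m(s)/N\ge1$. So at budget $N$ the minority lower endpoint is at most $0.4$, while the majority upper endpoint exceeds $1/2$.

***Some instance is slow.*** Run the verifier on the null instance for at most $H=N|I|$ steps. Let $\rho$ be as in Lemma A.1 for the minority program. The expected number of its runs that halt at step $2^i$ is $\rho(2^i)p_i$. Since $\rho$ is nonincreasing,
$$H\ge\sum_{i\in I}\ \sum_{2^{i-1}<s\le2^i}\rho(s)S(s)\ge\frac3{16}\sum_{i\in I}2^i\rho(2^i)=3N\sum_{i\in I}\rho(2^i)p_i.$$
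So for some $i$, a run of length $2^i$ is completed with probability at most $1/3$.

Until that happens, instance $i$ looks exactly like the null instance. In the second version this uses $H<D$, so that no run of length $D$ can finish. Within $H$ steps on instance $i$, the verifier therefore returns $\mathsf{true}$ with probability at most $\Delta+1/3$, and $\mathsf{false}$ with probability at most $\Delta$. Its expected time is at least $7H/15$.

For the second version, this proves part (b), since all the instances used share their running-time distributions. For the first version, it gives $\Omega(N\log L)$ whenever $4\le L\le N$.

***The two classical terms.*** Let all runs take one step, and let $\mu_{\rm maj}=1/2$. For $j\ge4$, let $\Pr_j$ refer to the unfair instance with $\mu_{\min}=0.4-2^{-j}$. Let $\Pr_*$ refer to the fair instance with $\mu_{\min}=0.4$. Since $w(1,N)\le2/\sqrt N$ for $N\ge1$, instance $j$ has $B\le16\cdot4^j$.

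Let $\tau$ be the verifier's time. We may assume that $\mathbb E_j\tau<\infty$. One step has KL divergence at most $5\cdot4^{-j}$ between the two instances. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. For every event $F$ determined by a terminating transcript, the chain rule and data processing give
$$5\cdot4^{-j}\,\mathbb E_j\tau\ge\mathrm{kl}\big(\Pr\nolimits_j[F],\Pr\nolimits_*[F]\big)\ge\Pr\nolimits_j[F]\log\frac1{\Pr_*[F]}-\log2.\tag{8}$$
Taking $F$ to be the event of returning $\mathsf{false}$ gives $\mathbb E_j\tau=\Omega(4^j\log(1/\Delta))$ for every $j$.

Next, suppose that $\mathbb E_j\tau\le4^j(\log j)/20$ for all large $j$. Let $F_j$ be the event of returning $\mathsf{false}$ with $4^j/100<\tau\le4^j\log j$. Under $\Pr_j$:

- returning $\mathsf{true}$ has probability at most $0.1$;
- exceeding $4^j\log j$ steps has probability at most $0.05$;
- returning $\mathsf{false}$ within $4^j/100$ steps has probability at most $\Delta+\sqrt{1/40}<0.26$, by Pinsker's inequality.

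Thus $\Pr_j[F_j]\ge1/2$, and Eq. 8 gives $\Pr_*[F_j]\ge1/(4\sqrt j)$. So $\sum_{j\le J}\Pr_*[F_j]=\Omega(\sqrt J)$. But each transcript lies in only $O(\log\log J)$ of these events, a contradiction. Hence $\mathbb E_j\tau=\Omega(N\log\log N)$ for infinitely many $N=4^j$.

For these $N$, the largest of the three lower bounds is at least a third of their sum. When $L<4$, the term $\log L$ is absorbed by $\log(1/\Delta)$. This proves part (a). ∎

### A.6 Proof of Proposition 6.1

By passing to the complement, it suffices to treat $\mathrm{lo}_P$.

***Upper bound.*** Take $t=N$. We have $c_s\le S(s)/\sqrt{m(s)}$, $r_t(s)\le S(s)$, and $m(s)\ge sS(s)$. Therefore
$$G(N)\le\sum_{s\le N}\frac{S(s)}{\sqrt s}\le2\,\mathbb E\sqrt{\min(T,N)}=2\sqrt N\,\epsilon(N).$$
Also $m(N)/N\le\epsilon(N)$, and $\mu(P)-a(N)\le\Pr[T>N]\le\epsilon(N)$. Adding the three terms gives $\mu(P)-\mathrm{lo}_P(N)\le4\epsilon(N)$.

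***Lower bound.*** Fix $t\ge0$, and let $R(s)=\Pr[s\le T\le t]$. Independence gives $r_t(s)\ge R(s)/4$ and $\mu(P)-a(t)\ge\Pr[T>t]/4$. By monotonicity of the area in Eq. 2 and the bound $m(s)\ge sR(s)$,
$$G(t)\ge\frac12\sum_{s\le t}\sqrt{sR(s)}\Big(\sqrt{R(s)}-\sqrt{R(s+1)}\Big)\ge\frac14\sum_{s\le t}\sqrt s\,\Pr[T=s].$$
Hence, for every $t$,
$$\mu(P)-a(t)+w(t,N)\ge\frac14\Big(\Pr[T>t]+\mathbb E\big[\sqrt{T/N}\cdot\mathbb I[T\le t]\big]\Big)\ge\frac{\epsilon(N)}4.\qquad∎$$
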